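# Describing a Sum of Correlated Gaussians with Unidirectional Conferencing Encoders: The Exact Sum Rate at Low Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders observe the components of a memoryless bivariate Gaussian source with correlation $\rho\in[0,1)$. Each has a noiseless link to a receiver, which estimates a positively weighted sum of the components in mean square. Encoder 1 can also send Encoder 2 a conference message of rate $C_{12}$. This includes the two-agent quadratic Gaussian CEO problem with a conference.

We find the minimum sum rate in closed form for every $C_{12}$ and every distortion below an explicit threshold that does not depend on $C_{12}$. For the plain sum of unit-variance components, the threshold is $(1-\rho)/20$. Below the threshold we find the whole rate region if $\rho=0$, or if Encoder 2 overhears what Encoder 1 tells the receiver. For independent sources, the low-distortion result extends to a conference chain of any length. The converse rests on an entropy power inequality for conditional means. It holds for any input law of finite variance and entropy when the estimation error is small.

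## I. Introduction and Problem Statement

We study two encoders that describe correlated observations to one receiver, which wants a weighted sum of them. Before the descriptions are formed, Encoder 1 may send Encoder 2 a message over a link of limited capacity. Without that link, a small distortion $D$ costs a sum rate of about $\log(1/D)$. With an unlimited link it costs half as much. Our aim is the exact tradeoff between these extremes.

Logarithms are natural, and bold letters denote random vectors in $\mathbb R^n$. We write

$$\langle \mathbf A,\mathbf A'\rangle=\tfrac1n\mathsf E[\mathbf A^{\mathsf T}\mathbf A'],\qquad \|\mathbf A\|^2=\langle \mathbf A,\mathbf A\rangle,\qquad \mathsf N(\mathbf A|O)=\tfrac1{2\pi e}e^{2h(\mathbf A|O)/n}.$$

Relative entropy is denoted by $\mathsf D$. Between conditional laws, it is averaged over the conditioning variables.

The source $\{(S_{1,k},S_{2,k})\}$ is IID, zero-mean and Gaussian, with variances $\sigma^2$ and correlation coefficient $\rho\in[0,1)$. The receiver wants $\mu\mathbf S_1+\mathbf S_2$, where $\mu>0$. A code produces three messages with finite alphabets,

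$$W=f_0(\mathbf S_1),\qquad M_1=f_1(\mathbf S_1),\qquad M_2=f_2(\mathbf S_2,W),$$

and an estimate $\phi(M_1,M_2)$. The receiver does not see the conference message $W$. We speak of *overhearing* when $f_2$ may also depend on $M_1$.

*Definition 1:* Given $C_{12}\ge0$ and $D>0$, the pair $(R_1,R_2)$ is *achievable* if for every $\epsilon>0$ there is a code in which $W,M_1,M_2$ have rates at most $C_{12}+\epsilon$, $R_1+\epsilon$, $R_2+\epsilon$, and

$$\|\mu\mathbf S_1+\mathbf S_2-\phi(M_1,M_2)\|^2\le D+\epsilon .$$

We put $d=D/\sigma^2$, and denote the least achievable $R_1+R_2$ by $R_{\rm sum}$.

Suppose that $S_1,S_2$ are scaled observations of a remote Gaussian variable in independent Gaussian noises. Its conditional mean is then a positively weighted sum of them. Up to scaling and a shift of the distortion, the model therefore contains the two-agent quadratic Gaussian CEO problem [5].

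The network is due to Kaspi and Berger [2]. Bross and Laufer [1] used it as the source-coding half of a separation scheme for the Gaussian multiple-access channel, and evaluated the Kaspi–Berger inner bound with Gaussian test channels [1, Proposition 3]. In that bound the receiver decodes the conference codeword, and the resulting sum rate does not depend on $C_{12}$. Sefidgaran and Tchamkerten [6] gave a larger inner bound for general sources.

For $C_{12}=0$ the problem was solved by Oohama [3] and by Prabhakaran, Tse and Ramchandran [4]; see also [5], [9]. When $M_1$ is absent, the network is the cascade of Cuff, Su and El Gamal [7]. They proposed that Encoder 2 recompress its estimate of the sum, and compared this with cut-set bounds. For independent sources on a tree, Yang, Grover and Kar [8] narrowed the gap to $O(\sqrt D)$ by bounding the entropy of such estimates.

The conferencing network is not a tree, because Encoder 1 reaches the receiver along two paths. The source that matters to Encoder 2 is then $\mathbf S_1$ conditioned on an arbitrary message $M_1$. Its law need not be Gaussian, and its variance may far exceed its entropy power.

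The contributions of this work are as follows.

- We prove a necessary condition for distortions below an explicit threshold. It rests on a new entropy power inequality for conditional means.
- We modify the two-stage vector quantizer of [1] and show that, below this threshold, it attains the minimum sum rate for every $C_{12}$.
- Below the same threshold, we obtain the whole rate region with overhearing, and also without overhearing when $\rho=0$.
- For independent sources at low distortion, we find the distortion-rate function of a chain of conferencing encoders, each with its own link to the receiver.

Our results concern noiseless links and one weighted sum. They do not settle the channel problem of [1], or its criterion of two separate distortions.

Section II states the results. Sections III–VII prove them, and the Appendix proves three lemmas.

## II. Main Results

Define the threshold

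$$d_0=\frac{\mu(1-\rho^2)}{20(\mu+\rho)} .$$

For $0<d<1-\rho^2$ and $r\ge0$, let

$$x(r)=(1-\rho^2)e^{2r}+\rho^2,\qquad \gamma(r)=\frac{\mu^2(1-\rho^2)e^{-2C_{12}}}{x(r)},$$

$$\varphi(r)=\frac12\log\frac{1-\rho^2+(\mu+\rho)^2e^{-2r}-\gamma(r)}{d-\gamma(r)},$$

with $\varphi(r)=\infty$ if $\gamma(r)\ge d$. The function $\varphi$ is nonnegative and nonincreasing.

### A. Necessary condition

**Theorem 1.** Let $0<d<d_0$. If $(R_1,R_2)$ is achievable, with or without overhearing, then for some $r\ge0$

$$R_1\ge\tfrac12\log x(r),\qquad R_2\ge\varphi(r),\qquad R_1+R_2\ge r+\varphi(r). \tag{1}$$

*Proof:* See Section III.

The proof needs a lower bound on the entropy of Encoder 2's best estimate of the sum.

**Theorem 2.** Let $\mathbf X$ have finite second moment and finite differential entropy, and let $M,W$ take finitely many values. Let $\mathbf Z\sim\mathcal N(0,I)$ be independent of $(\mathbf X,M,W)$. For $a\ge0$ put

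$$\mathbf Y=a\mathbf X+\mathbf Z,\qquad \hat{\mathbf X}=\mathsf E[\mathbf X|\mathbf Y,M,W],\qquad \mathbf T=\mathbf Y+\hat{\mathbf X},$$

$$g=\|\mathbf X-\hat{\mathbf X}\|^2,\qquad \nu=\mathsf N(\mathbf X|\mathbf Y,M,W),\qquad p=\frac1{\mathsf N(\mathbf X|\mathbf Y,M)}-a^2 .$$

If $20(1+a)g\le1$, then

$$\frac{\mathsf N(\mathbf T|M)}{\mathsf N(\mathbf X|M)}\ \ge\ \big[(1+a)^2+(1-\nu)p\big]\,e^{-20(1+a)(g-\nu)} . \tag{2}$$

*Proof:* See Section IV.

*Remark 1:* The difference $g-\nu\ge0$ measures how far the estimation error is from white Gaussian noise. The exponent in (2) is linear in this difference, and contains no other term that depends on the law of $\mathbf X$. A code with $g>\nu$ wastes the amount $g-\nu$ of its distortion budget. At low distortion this costs more rate than (2) allows it to save.

### B. Vector-quantizer scheme

As in [1], Encoder 1 quantizes $\mathbf S_1$ at rate $r$, quantizes a residual, and sends a bin index of the second codeword over the conference link. We make two changes.

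First, the residual is chosen to be independent of the first codeword given $S_2$. Encoder 2 then loses nothing by not knowing that codeword. Second, the receiver does not decode the conference codeword. As in [7], Encoder 2 combines it linearly with $\mathbf S_2$ and quantizes the result.

**Theorem 3.** Let $0<d<1-\rho^2$, $r\ge0$ and $\varphi(r)<\infty$. Then $(r,\varphi(r))$ is achievable without overhearing. With overhearing, every pair satisfying (1) is achievable.

*Proof:* See Section V.

### C. The sum rate and the rate region

Let

$$q(x)=x^2+\big[2\mu\rho+\mu^2(1-e^{-2C_{12}})\big]x+\mu^2\rho^2e^{-2C_{12}},$$

$$x_0=\frac{\mu^2(1-\rho^2)e^{-2C_{12}}}{d},\qquad x^*=\max\Big\{1,\ x_0+\sqrt{q(x_0)}\Big\},$$

and define $r^*$ by $x(r^*)=x^*$.

**Corollary 1.** Let $0<d<d_0$ and $C_{12}\ge0$.

1. With or without overhearing,
$$R_{\rm sum}=\frac12\log\frac{q(x^*)}{d\,(x^*-x_0)} . \tag{3}$$
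2. With or without overhearing, for $R_1\ge r^*$ the least achievable $R_2$ is $\varphi(R_1)$.
3. With overhearing, the rate region is the union over $r\ge0$ of the sets (1).
4. If $\rho=0$, the rate region is $\{R_1\ge0,\ R_2\ge\varphi(R_1)\}$, with or without overhearing.

*Proof:* See Section VI.

*Discussion:* For $C_{12}=0$ and $x^*>1$, formula (3) becomes the known sum rate

$$\frac12\log\frac{4\mu\big(\mu(1-\rho^2)+\rho d\big)}{d^2}.$$

As $C_{12}\to\infty$ it tends to the centralized rate $\frac12\log[(1+2\mu\rho+\mu^2)/d]$. For fixed $C_{12}$ and $d\to0$,

$$R_{\rm sum}=\log\frac{2\mu\sqrt{1-\rho^2}}{d}-C_{12}+O(d).$$

In this limit each conference bit saves one bit of sum rate. For a weighted sum, the test channels of [1, Proposition 3] can therefore be arbitrarily far from optimal. For $\mu=1$, $\rho=0.5$ and $d=0.02$, formula (3) gives:

| $C_{12}$ (bits) | 0 | 1 | 2 | 3 | 4 | $\infty$ |
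|---|---|---|---|---|---|---|
| $R_{\rm sum}$ (bits) | 6.45 | 5.50 | 4.67 | 4.07 | 3.73 | 3.61 |

Without overhearing and with $\rho>0$, we do not determine the boundary for $R_1<r^*$.

### D. A chain of conferencing encoders

Let $K\ge2$ encoders observe independent memoryless Gaussian sources with variances $\sigma_k^2>0$. Encoder $k$ sees $\mathbf S_k$ and, if $k>1$, a conference message $W_{k-1}$. It sends $M_k$ to the receiver at rate $R_k$, and $W_k$ to Encoder $k+1$ at rate $C_k$. The message $W_K$ is absent and $C_K=0$. The receiver estimates $\sum_k\mathbf S_k$. Define

$$u_1=\sigma_1^2,\qquad u_{k+1}=\sigma_{k+1}^2+u_ke^{-2R_k}(1-e^{-2C_k}),\qquad D^*=\sum_{k=1}^Ku_ke^{-2(R_k+C_k)} . \tag{4}$$

**Theorem 4.** The distortion $D^*$ is achievable. If $D^*\le\frac1{20}\min_{k\ge2}\sigma_k^2$, no smaller distortion is achievable.

*Proof:* See Section VII.

*Remark 2:* The constant 20 has not been optimized, but some restriction is needed. Take $K=2$, $R_1=0$, $R_2\ge C_1>0$ and $\sigma_1^2e^{-2C_1}>\sigma_2^2$. Forwarding the conference message then beats (4), as shown in [7].

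## III. Proof of Theorem 1

Put

$$\mathbf X=\frac{\mu\mathbf S_1}{\sigma\sqrt{1-\rho^2}},\qquad \mathbf Y=\frac{\mathbf S_2}{\sigma\sqrt{1-\rho^2}},\qquad a=\frac\rho\mu,\qquad t=1+a,\qquad d'=\frac d{1-\rho^2}.$$

Then $\mathbf Y=a\mathbf X+\mathbf Z$, where $\mathbf Z$ is standard Gaussian and independent of $\mathbf X$. The components of $\mathbf X$ have variance $1/p_0$, with $p_0=(1-\rho^2)/\mu^2$. The receiver must estimate $\mathbf X+\mathbf Y$ within $d'$, and $d<d_0$ reads $20td'<1$. For $p=p_0e^{2r}$,

$$x(r)=\frac{p+a^2}{p_0+a^2},\qquad g_r\triangleq\frac{\gamma(r)}{1-\rho^2}=\frac{e^{-2C_{12}}}{p+a^2},\qquad e^{2\varphi(r)}=\frac{1+t^2/p-g_r}{d'-g_r}. \tag{5}$$

Consider first a code, with overhearing, that meets the constraints with $\epsilon=0$. Define $\mathbf T,g,\nu,p$ as in Theorem 2, with $M=M_1$. Conditioning reduces entropy, so $p=p_0e^{2r}$ for some $r\ge0$.

The bounds $nR_1\ge I(\mathbf X;M_1|\mathbf Y)$ and $nC_{12}\ge I(\mathbf X;W|\mathbf Y,M_1)$ give

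$$e^{2R_1}\ge x(r),\qquad \nu\ge g_r. \tag{6}$$

We have $p+a^2=\mathsf N(\mathbf Y|M_1)/\mathsf N(\mathbf X|M_1)$. The conditional entropy power inequality therefore gives $p\,\mathsf N(\mathbf X|M_1)\ge1$. Together with $nR_1\ge I(\mathbf X;M_1)$, this yields

$$p\,\mathsf N(\mathbf X|M_1)\ge\max\{1,\ e^{2(r-R_1)}\}. \tag{7}$$

The receiver's normalized estimate $\phi$ is a function of $(\mathbf Y,M_1,W)$. Hence $d'\ge g+\|\mathbf T-\phi\|^2$, and Theorem 2 applies. Since $nR_2\ge I(\mathbf T;M_2|M_1)$, we have $g<d'$ and

$$e^{2R_2}\ge\frac{\mathsf N(\mathbf T|M_1)}{d'-g}.$$

This step is the one used in [8]. Next,

$$\log\frac{d'-\nu}{d'-g}\ge\frac{g-\nu}{d'}\ge20t(g-\nu).$$

Theorem 2 now gives

$$e^{2R_2}\ge p\,\mathsf N(\mathbf X|M_1)\,\frac{1+t^2/p-\nu}{d'-\nu}.$$

The fraction increases with $\nu$, because $d'<1$. Thus (5)–(7) imply (1).

For an achievable pair, apply this argument with the slack $\epsilon$ of Definition 1. The resulting values of $r$ lie in $[0,R_1+R_2+2\epsilon]$. Let $\epsilon\to0$ along a sequence on which they converge. The claim follows because $\varphi$ is continuous in $(r,C_{12},d)$ as an extended-real function. ∎

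## IV. Proof of Theorem 2

We construct a copy $\tilde{\mathbf X}$ of $\mathbf X$ for which $\mathbf T$ is nearly the output of a Gaussian channel with input $\tilde{\mathbf X}$. Hypercontractivity turns this into an entropy bound, with a loss that depends on the law of $\mathbf X$. The surplus in a Costa-type inequality pays for that loss. The use of auxiliary Gaussian observations follows [10] and [5].

### A. Preliminaries

We use two standard facts. The first is the maximum-entropy bound

$$\mathsf N(\mathbf A|O)\le\exp\Big(\tfrac1n\mathsf E\log\det\operatorname{Cov}(\mathbf A|O)\Big)\le\|\mathbf A-f(O)\|^2 , \tag{8}$$

valid for every function $f$.

The second concerns an observation $c\mathbf X+\mathcal N(0,wI)$ with $c\ge0$. The posterior mean of $\mathbf X$ is the gradient of a smooth convex function of the observation. Its Jacobian is $c/w$ times the posterior covariance.

The following lemmas are proved in the Appendix. The first is close to the transport arguments of [11], [12]. The second is the entropic form of Nelson's hypercontractivity theorem [13]. The third is a form of Costa's inequality [14].

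**Lemma 1.** Let $\mathbf A,\mathbf A'$ have finite second moments and finite entropies, with $\mathsf E\mathbf A=0$.

(a) Let $\boldsymbol\xi,\boldsymbol\xi'$ be jointly Gaussian standard vectors with cross-covariance $\tau I$, where $0\le\tau\le1$. If $\mathbf A=\Phi(\boldsymbol\xi)$ and $\mathbf A'=\Phi'(\boldsymbol\xi')$ for gradients $\Phi,\Phi'$ of convex functions, then
$$\langle\mathbf A,\mathbf A'\rangle\ge\tau\sqrt{\mathsf N(\mathbf A)\mathsf N(\mathbf A')}.$$

(b) If $\mathbf A'=\Psi(\mathbf A)$ for the gradient $\Psi$ of a convex function, the same bound holds with $\tau=1$.

If the hypotheses hold conditionally on $O$, the bounds hold with $\mathsf N(\cdot|O)$.

**Lemma 2.** Let $P$ be the law of $n$ IID Gaussian pairs with squared correlation $\lambda<1$. Write $P_1,P_2$ for its marginals and $P_{2|1}$ for its transition kernel. For every law $P'$ and every $\beta\in(0,1)$,

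$$\mathsf D(P'_2\|P_2)\le\frac1\beta\,\mathsf D(P'_{2|1}\|P_{2|1})+\frac{\lambda}{1-\beta}\,\mathsf D(P'_1\|P_1).$$

**Lemma 3.** Let $m(u)$ and $\nu(u)$ be the normalized minimum mean-square error and the entropy power of $\mathbf X$ given $(\sqrt u\,\mathbf X+\mathbf Z,M)$. For $0\le u_1<u_2$,

$$\frac{1-(u_2-u_1)\,m(u_2)}{\nu(u_2)}\ge\frac1{\nu(u_1)} .$$

### B. Auxiliary observations

Put

$$t=1+a,\qquad s=1+t,\qquad \delta=g-\nu,\qquad \mathbf Q=\mathbf X-\hat{\mathbf X}.$$

By assumption $tg\le1/20$. Since $\langle\mathbf Q,\mathbf Y\rangle=0$ and $\langle\mathbf Q,\mathbf X\rangle=g$,

$$\langle\mathbf Q,\mathbf Z\rangle=-ag. \tag{9}$$

Let $\mathbf B\sim\mathcal N(0,tI)$ and $\mathbf B'\sim\mathcal N(0,I)$ be independent of each other and of everything else. Define

$$\mathbf H=t(\mathbf X+\mathbf Y)+\mathbf B,\qquad \mathbf H'=\mathbf X-\mathbf Y+\mathbf B',\qquad \mathcal G=(\mathbf H,\mathbf H',M,W).$$

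We will use two other forms of $\mathbf H$:

$$\mathbf H=t^2\mathbf X+(t\mathbf Z+\mathbf B)=t\mathbf T+t\mathbf Q+\mathbf B. \tag{10}$$

The noise $t\mathbf Z+\mathbf B$ has variance $ts$. Gaussian conditioning gives

$$\mathsf E[\mathbf Z|\mathbf X,\mathbf H,M]=\mathsf E[\mathbf B|\mathbf X,\mathbf H,M]=\frac{\mathbf H-t^2\mathbf X}{s}, \tag{11}$$

$$P_{\mathbf H'|\mathbf X,\mathbf H,M}=\mathcal N\Big(\frac{(1+s)\mathbf X-\mathbf H}{s},\ \frac{1+s}{s}I\Big). \tag{12}$$

Finally, let

$$\boldsymbol\eta=\mathbf Y-\frac{\mathbf H-\mathbf H'}{1+s}=\frac{\mathbf Z-\mathbf B+\mathbf B'}{1+s}.$$

This vector is uncorrelated with $t\mathbf Z+\mathbf B$ and with $\mathbf B'-\mathbf Z$. Hence it is $\mathcal N(0,I/(1+s))$ and independent of $(\mathbf X,\mathcal G)$. In particular, $\mathbf X$ and $\mathbf Y$ are independent given $\mathcal G$.

Set

$$\kappa=\frac{t(1+tg)}s,\qquad v=\frac{(1-g)(1+tg)}s .$$

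### C. Redrawing the source

**Proposition 1.** There is a vector $\tilde{\mathbf X}$ such that $(\tilde{\mathbf X},\mathbf H,M)$ has the law of $(\mathbf X,\mathbf H,M)$ and

$$\frac2n\,\mathsf D\Big(P_{\mathbf T|\tilde{\mathbf X},\mathbf H,M}\,\Big\|\,\mathcal N\big(\kappa\tilde{\mathbf X}+\tfrac{1-g}s\mathbf H,\ vI\big)\Big)\le(7.5t-2)\delta .$$

*Proof:* **Step 1: a decomposition of $\mathbf T$.** Let

$$\mathbf X^+=\mathsf E[\mathbf X|\mathcal G]=\mathsf E[\mathbf X|\mathbf Y,\mathcal G],\qquad g^+=\|\mathbf X-\mathbf X^+\|^2 .$$

Given $(\mathbf Y,M,W)$, a sufficient statistic of $(\mathbf H,\mathbf H')$ for $\mathbf X$ is

$$\mathbf J=\mathbf H+\mathbf H'-a\mathbf Y-s\hat{\mathbf X}=s\mathbf Q+\mathbf B+\mathbf B'.$$

It carries at most $\frac n2\log(1+sg)$ nats about $\mathbf X$. Therefore

$$\mathsf N(\mathbf X|\mathcal G)=\mathsf N(\mathbf X|\mathbf Y,\mathcal G)\ge\frac\nu{1+sg}. \tag{13}$$

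With $g'=g/(1+sg)$, the estimate $\hat{\mathbf X}+g'\mathbf J$ of $\mathbf X$ has mean-square error $g'$. Hence

$$\boldsymbol\Delta\triangleq\mathbf X^+-\hat{\mathbf X}-g'\mathbf J=(\mathbf Q-g'\mathbf J)-(\mathbf X-\mathbf X^+)$$

satisfies $\|\boldsymbol\Delta\|^2=g'-g^+$. By (9),

$$\langle\mathbf Q,\boldsymbol\eta\rangle=-\frac{ag}{1+s},\qquad \langle\mathbf J,\boldsymbol\eta\rangle=-\frac{a(1+sg)}{1+s},$$

so $\langle\boldsymbol\Delta,\boldsymbol\eta\rangle=0$.

Solve the definition of $\boldsymbol\Delta$ for $\hat{\mathbf X}$, add $\mathbf Y$, and express $\mathbf Y$ through $\boldsymbol\eta$. This gives

$$\mathbf T=(1+sg)\mathbf X^++(c-2g)\mathbf H-c\mathbf H'+\boldsymbol\Lambda, \tag{14}$$

where

$$c=g+\frac{1+ag}{1+s},\qquad \boldsymbol\Lambda=(1+ag)\boldsymbol\eta-(1+sg)\boldsymbol\Delta .$$

With $w_0=(1+ag)^2/(1+s)$, we obtain

$$\|\boldsymbol\Lambda\|^2+(1+sg)^2g^+=w_0+g(1+sg). \tag{15}$$

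**Step 2: the construction.** Define

$$\theta=\frac{1+a\nu}{1+ag},\qquad w=w_0-g(1+sg),$$

$$z=(1+sg)(g-\theta^2\nu),\qquad \tau^2=\frac{\theta^2\nu(1+sg)}{w_0}.$$

We have $sg\le0.1$, $2ag\le0.1$, $w_0\ge1/(3t)$ and $1-\theta^2\le2a\delta$. It follows that

$$w\ge\frac1{4t},\qquad 0\le z\le1.21\,\delta,\qquad \frac zw\le0.22,\qquad \tau<1. \tag{16}$$

Let $\boldsymbol\xi=\tau\sqrt{1+s}\,\boldsymbol\eta+\sqrt{1-\tau^2}\,\boldsymbol\zeta$, where $\boldsymbol\zeta$ is a fresh standard Gaussian vector. Then $\boldsymbol\xi$ is standard Gaussian and independent of $\mathcal G$.

By Brenier's theorem [16, Theorem 2.12], some gradient $\Phi_{\mathcal G}$ of a convex function carries $\mathcal N(0,I)$ to the law of $\mathbf X-\mathbf X^+$ given $\mathcal G$. It can be chosen measurably in $\mathcal G$ [17, Corollary 5.22]. Set

$$\tilde{\mathbf Q}=\Phi_{\mathcal G}(\boldsymbol\xi),\qquad \tilde{\mathbf X}=\mathbf X^++\tilde{\mathbf Q}.$$

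Then $(\tilde{\mathbf X},\mathcal G)$ has the law of $(\mathbf X,\mathcal G)$.

**Step 3: entropy.** Given $(M,W)$, the map $\mathbf Y\mapsto\mathbf T$ is the gradient of a strongly convex function. Its Jacobian is $I+a\Gamma$, where $\Gamma=\operatorname{Cov}(\mathbf X|\mathbf Y,M,W)$. By (8) and the convexity of $y\mapsto\log(1+ae^y)$,

$$\tfrac1n\mathsf E\log\det(I+a\Gamma)\ge\log(1+a\nu).$$

The vector $\mathbf Y$ is Gaussian with variance $1/(1+s)$ given $\mathcal G$, and with variance $(1-\tau^2)/(1+s)$ given $(\boldsymbol\xi,\mathcal G)$. A change of variables gives

$$\mathsf N(\mathbf T|\mathcal G)\ge\theta^2w_0,\qquad \mathsf N(\mathbf T|\boldsymbol\xi,\mathcal G)\ge\theta^2w_0(1-\tau^2)=\theta^2(w+z). \tag{17}$$

**Step 4: second moment.** Given $\mathcal G$, the vector $\mathbf T$ is the gradient of a convex function of $\sqrt{1+s}\,\boldsymbol\eta$. Lemma 1(a), with (13) and (17), gives

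$$(1+sg)\langle\tilde{\mathbf Q},\mathbf T\rangle\ge\theta^2\nu(1+sg).$$

Let $\mathbf F=(1+sg)\tilde{\mathbf X}+(c-2g)\mathbf H-c\mathbf H'$. By (14), $\mathbf T-\mathbf F=\boldsymbol\Lambda-(1+sg)\tilde{\mathbf Q}$. Also $\langle\tilde{\mathbf Q},\boldsymbol\Lambda\rangle=\langle\tilde{\mathbf Q},\mathbf T\rangle$, because $\mathbf T-\boldsymbol\Lambda$ is a function of $\mathcal G$. Thus (15) yields

$$\|\mathbf T-\mathbf F\|^2\le w+2z. \tag{18}$$

**Step 5: relative entropy.** The tuple $(\tilde{\mathbf X},\mathbf H,\mathbf H',M)$ is a function of $(\boldsymbol\xi,\mathcal G)$. By (16)–(18),

$$\begin{aligned}
\frac2n\mathsf D\big(P_{\mathbf T|\tilde{\mathbf X},\mathbf H,\mathbf H',M}\,\big\|\,\mathcal N(\mathbf F,wI)\big)
&\le\frac{2z}w-\log\Big(1+\frac zw\Big)-2\log\theta\\
&\le\frac zw\Big(1+\frac z{2w}\Big)+2a\delta\\
&\le(7.5t-2)\delta .
\end{aligned}$$

Integrating out $\mathbf H'$ cannot increase the relative entropy. The law of $\mathbf H'$ given $(\tilde{\mathbf X},\mathbf H,M)$ is (12), with $\tilde{\mathbf X}$ in place of $\mathbf X$. The reference kernel therefore remains Gaussian. Using $c(1+s)=1+(1+2t)g$, its two coefficients and its variance are

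$$1+sg-\frac{c(1+s)}s=\kappa,\qquad c-2g+\frac cs=\frac{1-g}s,\qquad w+\frac{c^2(1+s)}s=v. \qquad ∎$$

### D. The second moment given $(\mathbf H,M)$

Define

$$\bar{\mathbf X}=\mathsf E[\mathbf X|\mathbf H,M],\qquad \bar g=\|\mathbf X-\bar{\mathbf X}\|^2,\qquad \bar\nu=\mathsf N(\mathbf X|\mathbf H,M),$$

$$\bar\delta=\bar g-\bar\nu\ge0,\qquad \Sigma=\kappa^2\bar\nu+v,\qquad \mathbf T^\circ=\mathbf T-\kappa\bar{\mathbf X}-\frac{1-g}s\mathbf H .$$

**Proposition 2.** $\ \|\mathbf T^\circ\|^2\ge\Sigma+(1-2tg)\kappa^2\bar\delta-2t\delta\,\Sigma$.

*Proof:* From $\mathbf T=t\mathbf X+\mathbf Z-\mathbf Q$ and (10),

$$\mathbf T^\circ=\kappa(\mathbf X-\bar{\mathbf X})+\boldsymbol\Theta,\qquad \boldsymbol\Theta=\frac{(1+tg)\mathbf Z-(1-g)\mathbf B}s-\mathbf Q .$$

Equation (9) gives $\|\boldsymbol\Theta\|^2=v+2\kappa g$. Equation (11) gives

$$\langle\mathbf X-\bar{\mathbf X},\mathbf Z\rangle=\langle\mathbf X-\bar{\mathbf X},\mathbf B\rangle=-t^2\bar g/s .$$

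Also $\langle\mathbf X-\bar{\mathbf X},\mathbf Q\rangle=g-\langle\bar{\mathbf X},\mathbf Q\rangle$. Therefore

$$\|\mathbf T^\circ\|^2=\kappa^2\bar g+v+2\kappa\Big(\langle\bar{\mathbf X},\mathbf Q\rangle-\frac{t^2}sg\bar g\Big). \tag{19}$$

Condition on $O=(\mathbf Y,M,W,\mathbf B)$. Then $\mathsf E[\mathbf Q|O]=0$ and $\mathsf N(\mathbf Q|O)=\nu$. By (10), $\mathbf H$ equals $t\mathbf Q$ plus a function of $O$. So $\bar{\mathbf X}$ is the gradient of a convex function of $\mathbf Q$, with Jacobian $(t^2/s)\operatorname{Cov}(\mathbf X|\mathbf H,M)$.

This Jacobian is positive definite, since $\mathbf X$ has a density. A change of variables and (8) give

$$\mathsf N(\bar{\mathbf X}|O)\ge\nu\,(t^2\bar\nu/s)^2 .$$

By Lemma 1(b), $\langle\bar{\mathbf X},\mathbf Q\rangle\ge(t^2/s)\nu\bar\nu$. Insert this in (19). The claim follows from $g\bar g-\nu\bar\nu=g\bar\delta+\delta\bar\nu$, together with $t/s\le\kappa$ and $\kappa^2\bar\nu\le\Sigma$. ∎

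### E. Concluding the proof

Apply Lemma 2 conditionally on $(\mathbf H,M)$, with $\beta=3/7$, and average. Take $P'$ to be the law of $(\tilde{\mathbf X}-\bar{\mathbf X},\mathbf T^\circ)$. Under $P$, the first vector is $\mathcal N(0,\bar\nu I)$, and the second is $\kappa$ times the first plus independent $\mathcal N(0,vI)$ noise.

Then $\lambda=\kappa^2\bar\nu/\Sigma$, and the average of $\frac2n\mathsf D(P'_1\|P_1)$ is $\bar\delta/\bar\nu$. Proposition 1 bounds the kernel term. We get

$$\log\frac\Sigma{\mathsf N(\mathbf T|\mathbf H,M)}+\frac{\|\mathbf T^\circ\|^2}\Sigma-1\le\frac73(7.5t-2)\delta+\frac74\cdot\frac{\kappa^2\bar\delta}\Sigma .$$

Proposition 2 and $2tg\le0.1$ now give

$$\log\frac\Sigma{\mathsf N(\mathbf T|\mathbf H,M)}\le(20t-2)\delta+0.85\,\frac{\kappa^2\bar\delta}\Sigma . \tag{20}$$

We next remove $\bar\delta$. The vectors $\mathbf Y$ and $\mathbf H$ observe $\mathbf X$ at signal-to-noise ratios $u_1=a^2$ and $u_2=t^3/s$. Their difference is

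$$u_2-u_1=\frac{t^2+t-1}s\ge\frac{t^2}s .$$

Since $1/\nu(u_1)=p+a^2$, Lemma 3 gives

$$p+\frac{t^3}s\le\frac{1-(t^2/s)\bar\delta}{\bar\nu}.$$

Moreover $vt^2/s=\kappa^2(1-g)/(1+tg)\ge0.9\,\kappa^2$. Hence, by (20),

$$\kappa^2+v\Big(p+\frac{t^3}s\Big)\le\frac\Sigma{\bar\nu}\exp\Big(-0.9\,\frac{\kappa^2\bar\delta}\Sigma\Big)\le\frac{\mathsf N(\mathbf T|\mathbf H,M)}{\bar\nu}\,e^{(20t-2)\delta}. \tag{21}$$

It remains to remove $\mathbf H$. By (10),

$$\mathsf N(\mathbf H|M)=\frac{ts\,\mathsf N(\mathbf X|M)}{\bar\nu},\qquad \mathsf N(\mathbf H|\mathbf T,M)\le\|t\mathbf Q+\mathbf B\|^2=t(1+tg).$$

Combine these with (21) and the identity $h(\mathbf T|M)=h(\mathbf T|\mathbf H,M)+h(\mathbf H|M)-h(\mathbf H|\mathbf T,M)$. The result is

$$\begin{aligned}
\frac{\mathsf N(\mathbf T|M)}{\mathsf N(\mathbf X|M)}
&\ge\frac s{1+tg}\Big[\kappa^2+v\Big(p+\frac{t^3}s\Big)\Big]e^{-(20t-2)\delta}\\
&=\big[t^2+(1-g)p\big]e^{-(20t-2)\delta}.
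\end{aligned}$$

Finally, $p>0$ by the entropy power inequality, and

$$t^2+(1-g)p\ge\frac{1-g}{1-\nu}\big[t^2+(1-\nu)p\big]\ge e^{-2\delta}\big[t^2+(1-\nu)p\big].$$

This proves (2). ∎

## V. Proof of Theorem 3

### A. Spherical codebooks

Say that a tuple of random vectors *imitates* a centered Gaussian tuple of scalars if its Gram matrix, divided by $n$, converges in probability to their covariance matrix. The next lemma is the usual random-coding argument on the sphere, as used in [1].

**Lemma 4.** Let $(\mathbf A,\mathbf O_1,\dots,\mathbf O_m)$ imitate $(A,O_1,\dots,O_m)$. Let $V$ be $A$ plus independent nondegenerate Gaussian noise, and let $\epsilon>0$. Independently of the tuple, draw $e^{n(I(A;V)+\epsilon)}$ codewords uniformly on the sphere of radius $\sqrt{n\operatorname{Var}V}$.

(a) An observer of $\mathbf A$ can select a codeword $\mathbf V$ so that the enlarged tuple imitates $(A,O_1,\dots,O_m,V)$.

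(b) An observer of $\mathbf O_1$ can recover $\mathbf V$, with probability tending to one, from a random bin index of rate $I(A;V|O_1)+2\epsilon$.

*Proof:* Fix a direction and $c\in(-1,1)$. The fraction of the sphere whose cosine with that direction is within $n^{-1/4}$ of $c$ is $(1-c^2)^{n/2}e^{o(n)}$ [18].

Select the first codeword whose cosine with $\mathbf A$ is this close to the correlation coefficient of $(A,V)$. One exists with probability tending to one. Its projection on $\mathbf A$ is $(1+o(1))\mathbf A$. Given the tuple, its remaining component has a uniform direction in $\mathbf A^\perp$, so it is asymptotically orthogonal to each $\mathbf O_j$. This proves (a).

For (b), list the codewords whose cosine with $\mathbf O_1$ is within a small fixed tolerance of the correlation coefficient of $(O_1,V)$. By (a), the list contains $\mathbf V$ with probability tending to one. Its expected size is at most $e^{n(I(A;V|O_1)+3\epsilon/2)}$. The probability that another member shares the bin of $\mathbf V$ therefore vanishes. ∎

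### B. Coding scheme

Use the normalization of Section III, with $p=p_0e^{2r}$. We define three scalar test channels with independent Gaussian noises. The variable $U$ is omitted if $r=0$, and $V$ is omitted if $C_{12}=0$.

*First stage.* Let $U$ be $X$ plus noise of variance $1/(p-p_0)$. Then $I(X;U)=r$ and $I(X;U|Y)=\frac12\log x(r)$.

*Conference.* Let

$$A=X-\frac{p-p_0}{p+a^2}\,U .$$

Then $A-\frac a{p+a^2}Y=X-\mathsf E[X|U,Y]$. This variable has variance $1/(p+a^2)$ and is independent of $(U,Y)$. Let $V$ be $A$ plus noise chosen so that $I(A;V|Y)=C_{12}$. Then $\operatorname{Var}(X|U,V,Y)=g_r$, and

$$T\triangleq\mathsf E[X+Y|U,V,Y]=T_0+\frac{p-p_0}{p+a^2}\,U,\qquad T_0=Y+\mathsf E[A|V,Y].$$

The variable $T_0$ is a linear function of $(Y,V)$ alone. Also

$$\operatorname{Var}(T_0|U)=\operatorname{Var}(X+Y|U)-g_r=1+t^2/p-g_r .$$

*Encoder 2.* Let $U_2$ be $T_0$ plus noise chosen so that $\operatorname{Var}(T_0|U,U_2)=d'-g_r$. By (5),

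$$I(T_0;U_2|U)=\varphi(r),\qquad \operatorname{Var}(X+Y|U,U_2)=d'.$$

Now apply Lemma 4 three times, with independent codebooks.

1. Encoder 1 selects $\mathbf U$ and sends its index to the receiver.
2. Encoder 1 forms $\mathbf A$, selects $\mathbf V$, and sends its bin index to Encoder 2. Encoder 2 recovers $\mathbf V$ using $\mathbf Y$.
3. Encoder 2 forms $\mathbf T_0$, selects $\mathbf U_2$, and sends its bin index to the receiver. The receiver recovers $\mathbf U_2$ using $\mathbf U$.

The three rates exceed $r$, $C_{12}$ and $\varphi(r)$ by at most $2\epsilon$ each.

### C. Expected distortion

The receiver applies the linear estimator $\mathsf E[X+Y|U,U_2]$ to its two codewords. The normalized squared error tends to $d'$ in probability. The estimate always has length $O(\sqrt n)$, so the error is uniformly integrable and its mean also tends to $d'$. Some fixed choice of codebooks and bins does at least as well as the average. Thus $(r,\varphi(r))$ is achievable.

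With overhearing, suppose that $\frac12\log x(r)\le R_1<r$. Encoder 1 sends only a bin index of $\mathbf U$, at rate $R_1+2\epsilon$. By Lemma 4(b), Encoder 2 recovers $\mathbf U$. It sends the receiver a second, independent bin index of $\mathbf U$ at rate $r-R_1$. The two indices determine $\mathbf U$ with probability tending to one. Encoder 2 thus needs rate $\varphi(r)+r-R_1$, which gives the remaining pairs in (1). ∎

## VI. Proof of Corollary 1

Part 3 follows from Theorems 1 and 3.

For Part 1, substitute $x=x(r)\ge1$. The value $\varphi(r)$ is finite exactly when $x>x_0$, and then

$$d\,e^{2(r+\varphi(r))}=\frac{q(x)}{x-x_0}=(x-x_0)+q'(x_0)+\frac{q(x_0)}{x-x_0}.$$

This expression decreases up to $x_0+\sqrt{q(x_0)}$ and increases afterwards. Hence $r+\varphi(r)$ is minimized at $r^*$. By Theorem 3, the pair $(r^*,\varphi(r^*))$ is achievable without overhearing, and by Theorem 1 no pair has a smaller sum.

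For Part 2, let $R_1\ge r^*$ and take $r$ from (1). If $r\le R_1$, then $R_2\ge\varphi(r)\ge\varphi(R_1)$. If $r>R_1$, then $R_1+R_2\ge r+\varphi(r)\ge R_1+\varphi(R_1)$. Theorem 3 gives achievability.

For Part 4, when $\rho=0$ the first inequality in (1) reads $r\le R_1$. Hence $R_2\ge\varphi(R_1)$, and Theorem 3 again gives achievability. ∎

## VII. Proof of Theorem 4

*Achievability.* Put $\mathbf V_0=\mathbf V_K=0$. Encoder $k$ quantizes $\mathbf S_k+\mathbf V_{k-1}$ at rate $R_k$ and sends the result $\mathbf U_k$ to the receiver. It quantizes the residual at rate $C_k$ and sends the result $\mathbf V_k$ to the next encoder. Each quantizer is that of Lemma 4(a), scaled to the minimum mean-square error estimate.

The receiver outputs $\sum_k\mathbf U_k$, whose error is the sum of the $K$ final residuals. In the imitated Gaussian model, the input of Encoder $k$ has variance $u_k$. The residuals are independent, with variances $u_ke^{-2(R_k+C_k)}$. As in Section V, the expected distortion tends to $D^*$.

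*Converse.* By the continuity of (4), it suffices to consider a code with the given rates and distortion $D\le\frac1{20}\min_{k\ge2}\sigma_k^2$, and to show that $D\ge D^*$.

Write $M^k=(M_1,\dots,M_k)$, and define

$$\mathbf T_1=\mathbf S_1,\qquad \hat{\mathbf T}_k=\mathsf E[\mathbf T_k|M^k,W_k],\qquad \mathbf T_{k+1}=\mathbf S_{k+1}+\hat{\mathbf T}_k .$$

Let $g_k=\|\mathbf T_k-\hat{\mathbf T}_k\|^2$ and $D_k=\sum_{j\ge k}g_j$. We have

$$\sum_k\mathbf S_k=\hat{\mathbf T}_K+\sum_k(\mathbf T_k-\hat{\mathbf T}_k).$$

The $k$th error is orthogonal to every function of $(M^k,W_k,\mathbf S_{k+1},\dots,\mathbf S_K)$. These functions include $\hat{\mathbf T}_K$, the later errors and the receiver's estimate. Hence $D\ge D_1$, which is the distortion accumulation of [8].

Put

$$n_k=\mathsf N(\mathbf T_k|M^{k-1}),\qquad \bar n_k=\mathsf N(\mathbf T_k|M^k),\qquad \nu_k=\mathsf N(\mathbf T_k|M^k,W_k),$$

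and $\delta_k=g_k-\nu_k$. The rate constraints give

$$\bar n_k\ge n_ke^{-2R_k},\qquad \nu_k\ge\bar n_ke^{-2C_k}. \tag{22}$$

Apply Theorem 2 with $a=0$, $\mathbf X=\mathbf T_k/\sigma_{k+1}$, $\mathbf Z=\mathbf S_{k+1}/\sigma_{k+1}$, $M=M^k$ and $W=W_k$. It gives

$$n_{k+1}\ge e^{-20\delta_k/\sigma_{k+1}^2}\big(\sigma_{k+1}^2+\bar n_k-\nu_k\big). \tag{23}$$

Let $F_k(u)$ be the value of $\sum_{j\ge k}u_je^{-2(R_j+C_j)}$ when the recursion (4) starts from $u_k=u$. It is affine, with nonnegative intercept and slope in $[0,1]$.

We show by backward induction that $D_k\ge F_k(n_k)$. For $k=K$ this follows from (22). For $k<K$,

$$\log\frac{D_{k+1}+\delta_k}{D_{k+1}}\ge\frac{\delta_k}D\ge\frac{20\delta_k}{\sigma_{k+1}^2}.$$

Together with (23) and the induction hypothesis, this gives

$$D_k=\nu_k+\delta_k+D_{k+1}\ge\nu_k+e^{20\delta_k/\sigma_{k+1}^2}F_{k+1}(n_{k+1})\ge\nu_k+F_{k+1}\big(\sigma_{k+1}^2+\bar n_k-\nu_k\big).$$

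The last expression is nondecreasing in $\nu_k$ and in $\bar n_k$. By (22) it is at least $F_k(n_k)$. Therefore $D\ge D_1\ge F_1(\sigma_1^2)=D^*$. ∎

## Appendix

### A. Proof of Lemma 1

(a) Let $\nabla\Phi\succeq0$ denote the almost-everywhere Jacobian of $\Phi$. McCann's change-of-variables theorem [16, Theorem 4.8] states that the densities satisfy $f_{\boldsymbol\xi}=(f_{\mathbf A}\circ\Phi)\det\nabla\Phi$ almost everywhere. Hence

$$\tfrac1n\mathsf E\log\det\nabla\Phi(\boldsymbol\xi)=\tfrac12\log\mathsf N(\mathbf A),$$

and likewise for $\Phi'$.

Let $\Phi_k,\Phi_k'$ be the Hermite components of degree $k$. Then

$$\langle\mathbf A,\mathbf A'\rangle=G(\tau)\triangleq\sum_{k\ge1}\tau^k\langle\Phi_k(\boldsymbol\xi),\Phi_k'(\boldsymbol\xi)\rangle .$$

The function $G$ is continuous on $[0,1]$, and $G(0)=0$.

For $0<\tau<1$, let $\mathcal Pf(y)=\mathsf Ef(\sqrt\tau\,y+\sqrt{1-\tau}\,\boldsymbol\zeta)$, with $\boldsymbol\zeta$ standard Gaussian. The Hermite expansion gives

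$$G'(\tau)=\frac1{n\tau}\,\mathsf E\operatorname{tr}\big[\nabla(\mathcal P\Phi)\,\nabla(\mathcal P\Phi')\big](\boldsymbol\xi).$$

The distributional Jacobian of $\Phi$ is a positive semidefinite measure whose absolutely continuous part is $\nabla\Phi$. Therefore $\nabla(\mathcal P\Phi)\succeq\sqrt\tau\,\mathcal P(\nabla\Phi)$, and likewise for $\Phi'$.

For positive semidefinite matrices, $\frac1n\operatorname{tr}(LL')\ge(\det L\det L')^{1/n}$. Combining this with the concavity of $\log\det$ and Jensen's inequality,

$$G'(\tau)\ge\exp\Big(\tfrac1n\mathsf E\log\det\nabla\Phi+\tfrac1n\mathsf E\log\det\nabla\Phi'\Big)=\sqrt{\mathsf N(\mathbf A)\mathsf N(\mathbf A')}.$$

Integration over $\tau$ proves (a).

(b) Write $\Psi=\nabla\psi$. Fenchel's inequality $y^{\mathsf T}y'\le\psi(y)+\psi^*(y')$ is an equality on the graph of $\Psi$. So $(\mathbf A,\mathbf A')$ has the largest inner product among all couplings of its marginals. One such coupling applies their two Brenier maps to the same standard Gaussian vector. Part (a) with $\tau=1$ bounds that coupling.

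The conditional statements follow by averaging, since the exponential is convex. ∎

### B. Proof of Lemma 2

Nelson's theorem [13] states that $\int f_1f_2\,dP\le\|f_1\|_{L^{1/\alpha}(P_1)}\|f_2\|_{L^{1/\beta}(P_2)}$ whenever $\alpha,\beta\in(0,1]$ satisfy $(1-\alpha)(1-\beta)\ge\lambda\alpha\beta$. Choose $\alpha$ to give equality, so that $1-\alpha\le\lambda\beta/(1-\beta)$.

We may assume that $\mathsf D(P'\|P)<\infty$. Take $f_1=(dP_1'/dP_1)^\alpha$ and $f_2=(dP_2'/dP_2)^\beta$. The Donsker–Varadhan inequality gives

$$\alpha\,\mathsf D(P_1'\|P_1)+\beta\,\mathsf D(P_2'\|P_2)\le\mathsf D(P'\|P)=\mathsf D(P_1'\|P_1)+\mathsf D(P'_{2|1}\|P_{2|1}).$$

Rearranging proves the lemma. ∎

### C. Proof of Lemma 3

An observation at ratio $u_2$ is equivalent to one at ratio $u<u_2$ together with an independent one at ratio $u_2-u$. Using the latter linearly gives

$$m(u_2)\le\frac{m(u)}{1+(u_2-u)m(u)},\qquad\text{that is,}\qquad m(u)\ge\frac{m(u_2)}{1-(u_2-u)m(u_2)} .$$

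By the I-MMSE formula [15],

$$\log\frac{\nu(u_1)}{\nu(u_2)}=\int_{u_1}^{u_2}m(u)\,du\ge-\log\big(1-(u_2-u_1)m(u_2)\big). \qquad ∎$$
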